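# AN EXPONENTIAL GAP BETWEEN OBLIQUE AND ORTHOGONAL MATCHING PURSUIT UNDER A SUPPORT PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chi and Calderbank proposed Oblique Matching Pursuit (ObMP) as a way to use prior knowledge in sparse recovery. We ask how much it can gain over a matched filter that is free to choose its own sensing matrix. For infinitely many signal lengths $p$, we give a family of supports of size at most two on which ObMP recovers every signal from $O(\log\log p)$ noiseless measurements. The oblique operator is the sensing matrix with two rows negated. On the same family, Orthogonal Matching Pursuit needs $\Omega(\log p/\log\log p)$ measurements for every sensing matrix. So does ObMP with the least-squares operators of Chi and Calderbank, for any weights. For families closed under subsets, the gap is never more than exponential. For thresholding of equal-modulus signals, and for pursuit with a Gram matrix that is diagonally dominant on the supports, an unbounded gain persists at large sparsity but cannot exceed a factor $O(\log^3p)$.

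*Index Terms*— oblique matching pursuit, mismatched filter, structured sparsity, lower bounds

## 1. INTRODUCTION

Greedy methods for Compressive Sensing locate a sparse signal by correlating the measurements with the sensing matrix $X$. Chi and Calderbank [1], guided by mismatched filtering in radar, correlate with a second matrix $Y$. This turns Orthogonal Matching Pursuit (OMP) into ObMP, and one-step thresholding (OST) into Sorted Oblique Thresholding (SObT). They fit $Y$ to $X$ and to the probabilities of individual indices, observe gains at high signal-to-noise ratio (SNR), and leave richer priors to future work. Related designs appear in [2, 3, 4].

In that work, $Y$ compensates for a sensing matrix given in advance. One might expect a matched filter to do about as well if it could choose $X$. Without a prior there is evidence for this. Garg, Kleinberg and Peng [5] study linear decoding of all $k$-sparse signals to constant accuracy, and show that $Y\ne X$ saves at most a factor $O(\log k)$ once $p$ exceeds a fixed power of $k$.

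We show that this expectation fails for priors that couple the active indices. Our priors have the following noiseless measurement counts.

| Setting | Oblique | Matched, any $X$ |
|---|---|---|
| Pursuit, $k=2$ | $O(\log\log p)$ | $\Omega(\log p/\log\log p)$ |
| Diagonally dominant pursuit, even $k$ | $O(k\log\log(p/k))$ | $\Omega(k\sqrt{\log(p/k)})$ |
| Equal-modulus thresholding, even $k$ | $O(k(\log\log(p/k))^2)$ | $\Omega(k\sqrt{\log(p/k)})$ |

We also bound the gain for every family of supports closed under subsets. It is at most exponential for pursuit, and at most polylogarithmic in $p$ in the last two settings.

The graph behind our prior is known. Haemers [6] showed that general low-rank representations of a graph can be smaller than orthogonal ones. Briët et al. [7] proved that the graph of binary words of length $d$ at distance $d/4$ has no orthogonal representation of subexponential dimension, and Lemma 1 is a version of their spectral argument. This alone does not constrain OMP, which does not need orthogonal atoms. Our main step, Lemma 2, extracts a nearly orthogonal representation from any matrix on which OMP succeeds, with no assumption on coherence, conditioning or column scaling.

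Section 2 fixes the model. Section 3 proves the exponential gap and its optimality, Section 4 treats large supports, and Section 5 concludes.

## 2. FRAMEWORK

We observe $z=X\beta+\eta\in\mathbb C^n$, where $\beta\in\mathbb C^p$ has support $S$ and smallest nonzero modulus $\beta_{\min}$. Both $X$ and $Y$ are $n\times p$ with unit columns, and $G=Y^HX=[g_{ij}]$. The algorithms of [1] are given $|S|$.

- **SObT** returns the indices of the $|S|$ largest entries of $|f|$, where $f=Y^Hz$.
- **ObMP** starts with $T=\emptyset$ and $r=z$. In each of $|S|$ steps it forms $f=Y^Hr$, adds a maximizer of $|f_j|$ to $T$, and sets $r=z-X_T(Y_T^HX_T)^{-1}Y_T^Hz$.

Taking $Y=X$ gives OST and OMP.

A *prior* is a family $\mathcal F$ of proper subsets of $\{1,\dots,p\}$ that contains all singletons and is closed under subsets. A pursuit *succeeds on $S$* if, with $\eta=0$, it returns $S$ for every $\beta$ with support $S$, however ties are broken. For thresholding we require this only when the nonzero entries have modulus one. Success on $\mathcal F$ means success on every member.

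If ObMP succeeds on $S$, its first step shows that $f=G\beta$ satisfies
$$|f_j|<\max_{i\in S}|f_i|\qquad(j\notin S)\tag{1}$$
whenever $\beta$ has support $S$. By continuity, the non-strict inequality holds whenever the support is contained in $S$.

We use two standard facts. By Hoeffding's inequality, $P$ real unit vectors with coherence at most $\nu$ exist in dimension $O(\nu^{-2}\log P)$. By comparing volumes, a $\delta$-separated subset of a ball of radius $R$ in a normed space of real dimension $D$ has at most $(1+2R/\delta)^D$ points. All implied constants are absolute.

We now define our prior. For an integer $q\ge3$ put
$$d=16q,\qquad M=2^{q2^q},\qquad p=2^dM,$$
so that $q\asymp\log\log p$ and $2^q\asymp\log p/\log\log p$. An index is a pair $(a,s)$ with $a\in\{\pm1\}^d$ and $1\le s\le M$. The indices sharing a word $a$ form a *cluster*. Two words are *adjacent* if $a^Tb=d/2$. For $k\ge2$, the prior $\mathcal F_{q,k}$ consists of the sets of at most $k$ indices whose words are pairwise adjacent. Thus the separation between active words is known, while the labels $s$ are unrestricted.

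**Lemma 1.** *Let $\rho_a$, $a\in\{\pm1\}^d$, be Hermitian matrices with $\|\rho_a\|_F\le1$ and mean $\bar\rho$. For a uniformly random adjacent pair $(a,b)$,*
$$\mathbb E\operatorname{tr}(\rho_a\rho_b)\ge\|\bar\rho\|_F^2-2^{1-q}.$$

*Proof:* Expand $\rho_a=\sum_T\hat\rho_T\prod_{l\in T}a_l$, so that $\hat\rho_\emptyset=\bar\rho$ and $\sum_T\|\hat\rho_T\|_F^2\le1$. The expectation is $\sum_T\lambda_{|T|}\|\hat\rho_T\|_F^2$, where $\lambda_t=\mathbb E\,\sigma_1\cdots\sigma_t$ and $\sigma$ is a uniform sign vector with sum $d/2$. Since $\lambda_0=1$, it suffices to show $\lambda_t\ge-2^{1-q}$.

The number $d/4$ of minus signs is even, so $\lambda_{d-t}=\lambda_t$. Multiplying by $\sum_l\sigma_l$ gives
$$\tfrac d2\lambda_t=(d-t)\lambda_{t+1}+t\lambda_{t-1}.$$
Starting from $\lambda_1=1/2$, induction yields $1/4\le\lambda_t/\lambda_{t-1}\le1/2$ for $1\le t\le q+1$. In particular these $\lambda_t$ are positive.

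For $Q_t=\lambda_t^2-\lambda_t\lambda_{t+1}+\lambda_{t+1}^2$, the recurrence gives
$$Q_t-Q_{t-1}=-(1-2t/d)(\lambda_{t+1}-\lambda_{t-1})^2.$$
Hence $\frac34\lambda_t^2\le Q_t\le Q_q\le4^{-q}$ for $q\le t\le d/2$. $\square$

## 3. AN EXPONENTIAL GAP

**Theorem 1.** *For all $k,m\ge2$ there is a real $X$ with $O((k^2+m)q)$ rows, and a matrix $Y$ obtained by negating $m$ of its rows, with the following properties. Every $g_{ii}$ exceeds $0.97$, and ObMP recovers the support of every $\beta$ with support in $\mathcal F_{q,k}$ whenever*
$$\|\eta\|_2\le\frac{\beta_{\min}}{600k}\,p^{-2/(m-1)}.\tag{2}$$

*Proof:* Let $\nu=1/(40k)$. Choose unit vectors $u_a$ with coherence at most $\nu$ in dimension $O(k^2d)$.

Choose unit vectors $\phi_1,\dots,\phi_M\in\mathbb R^m$ with $\phi_s^T\phi_t\le1-\theta$ for $s\ne t$, where $\theta=\frac12M^{-2/(m-1)}$. To obtain them, lift a maximal $M^{-1/(m-1)}$-separated subset of the unit ball of $\mathbb R^{m-1}$ to the hemisphere. By volume, such a subset has at least $M$ points.

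Set
$$x_{a,s}=(1+3\nu)^{-1/2}\big(u_a,\ \sqrt{2\nu/d}\;a\otimes\phi_s,\ \sqrt\nu\,\phi_s\big),$$
and obtain $y_{a,s}$ by negating the last block. Then
$$(1+3\nu)\,y_{a,s}^Tx_{b,t}=u_a^Tu_b+\nu\Big(\frac{2a^Tb}{d}-1\Big)\phi_s^T\phi_t.\tag{3}$$
The diagonal entries are $(1+\nu)/(1+3\nu)>0.97$. The last term of (3) vanishes for adjacent words, and the right side has modulus at most $4\nu$ whenever $a\ne b$.

Suppose the selected set $T$ is a proper subset of $S$. The matrix $Y_T^HX_T$ is strictly diagonally dominant, hence invertible. The residual is $X\beta'+\eta$, where $\beta'$ agrees with $\beta$ outside $T$. Thus $\beta'$ is supported in $S$ and $\|\beta'\|_\infty\ge\beta_{\min}$.

Rescale so that $\|\beta'\|_\infty=1$, and multiply $f$ by $1+3\nu$. By (2), the noise contributes $e$ with $\|e\|_\infty\le\nu\theta/6$. In a cluster that misses $S$ we have $|f_{a,s}|<0.2$. If $(a,t)\in S$ has coefficient $c$ in $\beta'$, then
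$$f_{a,s}=c(1+\nu\phi_s^T\phi_t)+\zeta+e_{a,s},$$
where $|\zeta|\le1/40$ and $\zeta$ **does not depend on $s$**. Hence $\|f\|_\infty>0.9$, and every maximizer lies in a cluster with $|c|\ge1/2$.

In such a cluster, $x\mapsto|1+\zeta/c+x|$ has derivative above $0.8$ on $[-\nu,\nu]$. So without noise, $s=t$ beats every other label by at least $0.4\nu\theta>2\|e\|_\infty$. Every maximizer therefore lies in $S$. It lies outside $T$ because $f$ vanishes on $T$. $\square$

**Discussions:** With $k=m=2$, ObMP uses $O(\log\log p)$ measurements. The parameter $m$ trades measurements for noise resilience. For $k=2$ and $\delta\le1200^{-2}$, take $m-1=\lceil4\log p/\log(1/\delta)\rceil$. Then noise of norm $\delta\beta_{\min}$ is tolerated with
$$n=O\Big(\Big(1+\frac{\log p}{\log(1/\delta)}\Big)\log\log p\Big).$$
Any decoder with this tolerance needs $2n\log(1+1/\delta)\ge\log p$, since the balls of radius $\delta$ about the columns must be disjoint. The trade-off is thus optimal up to a factor $O(\log\log p)$, and a large saving requires high SNR.

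### 3.1. Lower bound for matched and least-squares operators

Call $(X,Y)$ *semidefinite* if $G=D_1HD_2$, where $H\succeq0$ and $D_1,D_2$ are invertible diagonal matrices. This includes $Y=X$. It also includes the $\ell_2$ and prior-weighted designs $y_i\propto(XWX^H)^{-1}x_i$ of [1, Sections 3.1–3.2], for all weights. It need not include their $\ell_\infty$ design.

**Theorem 2.** *Let $(X,Y)$ be semidefinite with $n\le2^{q-3}$ rows. Then ObMP fails on at least a fraction $1/(72n^3)$ of the two-element members of $\mathcal F_{q,2}$.*

Factoring $H$ gives vectors $h_j\in\mathbb C^n$ with $G=[h_i^Hh_j]\,D$, where $D$ is invertible and diagonal. Put $\xi_j=h_j/\|h_j\|^2$, with $\xi_j=0$ if $h_j=0$, and $\gamma_{ij}=h_i^H\xi_j$. Then (1) applies to $f_j=h_j^Hv$, where $v$ is a combination of the $\xi_l$, $l\in S$. For nonzero vectors, $\gamma_{jj}=1$ and $\gamma_{ij}\gamma_{ji}\in[0,1]$.

Let $\epsilon=1/(16\sqrt n)$. A *cell* is a set $A$ of indices with two distinct marked elements $i,i'$ such that
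$$\xi_{i'}-\xi_i=\sum_{l\in A}c_l\xi_l,\qquad\sum_l|c_l|\le\epsilon.\tag{4}$$
Let $\tau_A$ be the unit vector along the component of $h_{i'}$ orthogonal to $h_i$. If $h_i,h_{i'}$ are dependent, let $\tau_A$ be any unit vector.

**Lemma 2.** *If $A,A^*$ are disjoint cells and ObMP succeeds on $\{l,j\}$ for all $l\in A$, $j\in A^*$, then $|\tau_A^H\tau_{A^*}|\le8\epsilon$.*

*Proof:* For distinct $l,l'\in A$, the vectors $h_l,h_{l'}$ are independent. Otherwise one of the indices, say $l$, has $|f_l|\le|f_{l'}|$ at every step, and ObMP could select $l'$ in its place on $\{l,j\}$. The same holds for $A^*$.

We next show that
$$|\gamma_{tj}|\le1\qquad\text{for all }t\text{ and all }j\in A\cup A^*.\tag{5}$$
Suppose $|\gamma_{lj}|>1$ for some $l\in A$ and $j\in A^*$, and take $l'\in A\setminus\{l\}$. The non-strict form of (1) on $\{l',j\}$ gives $|\gamma_{l'j}|\ge|\gamma_{lj}|$. On the other hand, for $v=\xi_j+s\xi_l$ with small $s\ne0$, (1) gives $|h_{l'}^Hv/h_l^Hv|<1$. This contradicts the maximum principle at $s=0$. So $|\gamma_{lj}|\le1$, and (1) extends this to every row $t$. Exchanging the cells completes (5).

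By (4) and (5), $|\gamma_{ti'}-\gamma_{ti}|\le\epsilon$ for all $t$. Define
$$h_A=h_{i'}-\overline{\gamma_{i'i}}\,h_i,\qquad\xi_A=\xi_{i'}-\gamma_{ii'}\xi_i,\qquad\Delta_A=1-\gamma_{ii'}\gamma_{i'i}.$$
Both vectors are positive multiples of $\tau_A$, so
$$\|h_A\|\,\|\xi_A\|=h_A^H\xi_A=\Delta_A>0.\tag{6}$$
This is the step that fails for the pair in Theorem 1.

Fix $j\in A^*$ and let $\omega=h_A^H\xi_j=\gamma_{i'j}-\gamma_{i'i}\gamma_{ij}$. Consider
$$v=\xi_i+s(\xi_j-\gamma_{ij}\xi_i),\qquad|s+\gamma_{ji}|\le1.$$
Here $h_i^Hv=1$. Also $h_j^Hv$ lies on the segment from $\gamma_{ji}$ to $\gamma_{ji}+s$, so it has modulus at most one. By (1), $|h_{i'}^Hv|=|\gamma_{i'i}+s\omega|\le1$.

Maximizing over $s$ gives $|\gamma_{i'i}-\gamma_{ji}\omega|+|\omega|\le1$. Since $|\gamma_{ii'}|\le1$, it follows that
$$|\omega|\le\Delta_A+\operatorname{Re}(\gamma_{ii'}\gamma_{ji}\omega).\tag{7}$$
Exchanging $i$ and $i'$ replaces $\omega$ by $\omega'=\Delta_A\gamma_{ij}-\gamma_{ii'}\omega$. The analogue of (7) then implies
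$$\operatorname{Re}(\gamma_{ii'}\gamma_{i'i}\gamma_{ji'}\omega)\le2\Delta_A.$$
As $|\gamma_{ji}-\gamma_{i'i}\gamma_{ji'}|\le2\epsilon$, these inequalities give $|\omega|\le3\Delta_A+2\epsilon|\omega|$. Hence $|\omega|\le4\Delta_A$.

Finally, (4) and $|1-\gamma_{ii'}|\le\epsilon$, applied to $A^*$, express $\xi_{A^*}$ as a combination of the $\xi_j$, $j\in A^*$, with coefficients of $\ell_1$ norm at most $2\epsilon$. Therefore
$$|h_A^H\xi_{A^*}|\le8\epsilon\Delta_A,\qquad|h_{A^*}^H\xi_A|\le8\epsilon\Delta_{A^*}.$$
Multiply these and use (6). $\square$

*Proof of Theorem 2:* Any set of more than $M/2$ indices contains a cell of size at most $n+2$. To see this, choose among its vectors $\xi_j$ a basis of their span with maximal volume. By Cramer's rule, all the vectors have coordinates of modulus at most one in this basis.

Divide the unit disc into at most $(48n^{3/2})^2$ pieces of diameter at most $\epsilon/n$. For $n\le2^{q-3}$ we have
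$$(48n^{3/2})^{2n}\le\sqrt M\le M/2.$$
So two indices have all their coordinates in the same pieces. Together with the basis they form a cell.

Removing cells one at a time, we find $L=\lceil M/(2n+4)\rceil$ disjoint cells in each cluster. Let $\rho_a$ be the average of $\tau_A\tau_A^H$ over the cells of cluster $a$. The mean $\bar\rho$ has trace one, so $\|\bar\rho\|_F^2\ge1/n$.

Choose a random adjacent pair of clusters and a random cell in each. Lemma 1 gives
$$\mathbb E|\tau_A^H\tau_{A^*}|^2\ge\frac1n-2^{1-q}\ge\frac3{4n}.$$
If $A\times A^*$ contains no failing support, Lemma 2 bounds the square by $1/(4n)$. So it contains one with probability at least $1/(2n)$. The fraction of failing supports is therefore at least
$$\frac{L^2}{2nM^2}\ge\frac1{8n(n+2)^2}\ge\frac1{72n^3}.\qquad\square$$

**Discussions:** OMP recovers every 2-sparse signal once the coherence is below $1/3$ [8], which takes $O(\log p)$ measurements. The prior thus saves OMP at most a factor $O(\log\log p)$.

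### 3.2. The gap cannot be larger

**Theorem 3.** *If ObMP succeeds on a prior $\mathcal F$ with $n$ measurements, then OMP succeeds on $\mathcal F$ with some matrix having at most $2\cdot9^n$ rows.*

*Proof:* Give the range of $G$ the $\ell_\infty$ norm. The $p$ coordinate functionals lie in the dual unit ball, whose real dimension is at most $2n$.

Let $S=\{i,j\}\in\mathcal F$. Applying (1) to the subsets of $S$ shows that $Y_S^HX_S$ is invertible. So some $\beta$ supported in $S$ has $f_i=1$ and $f_j=-1$, and (1) gives $\|f\|_\infty=1$. Hence functionals $i$ and $j$ are at distance two.

A maximal 1-separated set covers the dual ball by at most $9^n$ open unit balls. This partitions the indices into classes, each meeting every admissible support at most once.

Give the classes mutually orthogonal planes, and give the indices of a class pairwise nonparallel unit vectors in its plane. Active atoms are then orthogonal, and each is the unique maximizer in its plane. So OMP succeeds. $\square$

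Together with Theorem 2, this shows that $O(\log\log p)$ is the optimal order for ObMP on $\mathcal F_{q,2}$.

## 4. LARGE SUPPORTS

For large $k$ we consider thresholding, and pursuit under the dominance condition
$$\sum_{l\in S\setminus\{i\}}\Big|\frac{g_{il}}{g_{ll}}\Big|\le\frac12\qquad(i\in S\in\mathcal F).\tag{D}$$
We repeatedly use the polygon inequality. If a sum of complex numbers is nonzero for every choice of their phases, then the largest modulus exceeds the sum of the others.

### 4.1. The gain persists

For even $k$, take $k/2$ disjoint copies of the index set of Section 2. Let $\mathcal F$ consist of the sets that meet each copy in a member of $\mathcal F_{q,2}$. Now $p=k2^{d-1}M$, so $\log(p/k)\asymp q2^q$. For fixed $q$, the sparsity is proportional to $p$.

**Theorem 4.** *On this prior, SObT succeeds with $O(kq^2)$ measurements, and ObMP succeeds with $O(kq)$ measurements and a pair satisfying (D). If OST succeeds, or if OMP succeeds and $X^HX$ satisfies (D), then $n=\Omega(k\sqrt{\log(p/k)})$.*

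*Proof:* Place the copies in orthogonal subspaces. For ObMP, use Theorem 1 with $k=m=2$ in each copy. For SObT, use
$$x_{a,s}=3^{-1/2}\,u_a\otimes(\sqrt{2/d}\,a,\ 1)\otimes\phi_s,$$
with $u_a$ as in that case and pairwise nonparallel unit vectors $\phi_s\in\mathbb R^2$. Replace $1$ by $-1$ to get $y_{a,s}$. Then $3|f|$ equals one on the support, is smaller elsewhere in the active clusters, and is at most $6/80$ in the other clusters.

For the lower bound let $Y=X$. For distinct $i,i'$ in one cluster, put $w=x_{i'}-g_{ii'}x_i$. We claim that $w\ne0$ and
$$\sum_{j\in T}|w^Hx_j|\le8\|w\|^2\qquad(T\cup\{i\}\in\mathcal F,\ i\notin T).\tag{8}$$
The first assertion follows from success on $\{i\}$.

For (8), let $b=1$ for OST and $b=1/4$ for OMP. Choose $v=\sum_{j\in T}\beta_jx_j$ with $|\beta_j|=b$ and $w^Hv=b\sum_j|w^Hx_j|$. Observe $z=x_i+\zeta v$ with $|\zeta|=1$. Then
$$f_i=1+\zeta x_i^Hv,\qquad f_{i'}=g_{i'i}f_i+\zeta w^Hv.$$
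In both cases $|x_i^Hv|<1$ and $|f_{i'}|<|f_i|$. For OST this follows from success and the polygon inequality. For OMP it follows from (1), since (D) gives $|x_i^Hv|\le1/8$ and $|f_j|\le3/4$ on $T$.

As $\zeta$ varies, $\zeta/f_i$ takes every argument, with modulus above $1/2$. So $|g_{i'i}|+\frac12w^Hv<1$, which gives (8) because $\|w\|^2=1-|g_{i'i}|^2$.

We next attach a matrix to each cluster. Say that $\tau=w/\|w\|$ has *level* $t\ge0$ if $2^{-t-1}<\|w\|\le2^{-t}$. At level $t$, choose a maximal sequence of such directions, each at distance at least $1/8$ from the span of its predecessors. Let $m_t$ be its length. Then
$$M\le13^{4\sum_tm_t}.\tag{9}$$

To prove (9), measure the distance between $i$ and $i'$ by $\|w\|$. In the ball of radius $2^{-t}$ about $i$, take a maximal set containing $i$ whose mutual distances exceed $2^{-t-1}$. If $m_t=0$, this set is $\{i\}$.

Otherwise, rotate phases so that each $g_{ii'}\ge0$. The vectors $x_{i'}-x_i$ then have norm at most $1.5\cdot2^{-t}$. They lie within $2^{-t}/8$ of the span of $x_i$ and the $m_t$ chosen directions. Their projections onto this span are $2^{-t-2}$-separated, in real dimension at most $4m_t$. So the ball is covered by at most $13^{4m_t}$ balls of half the radius. Iterating from $t=0$ proves (9).

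Truncate the sequences so that they contain $J=\lceil\log M/(4\log13)\rceil$ directions in total. For cluster $C$, let $\Sigma_{C,t}=\sum\tau\tau^H$ over level $t$, and put
$$\rho_{C,t}=\Sigma_{C,t}(I+\Sigma_{C,t})^{-1},\qquad\rho_C=\sum_t\rho_{C,t}.$$
The nonzero eigenvalues $\sigma$ of $\Sigma_{C,t}$ have arithmetic mean one and geometric mean at least $1/64$. Two applications of the AM–GM inequality show that the mean of $\sigma/(1+\sigma)$ is at least $1/128$. Hence $J/128\le\operatorname{tr}\rho_C\le J$.

Now choose two adjacent clusters in each copy, giving $k$ clusters in all. Let $\tau$ be a level-$t$ direction of one of them, $C$, and put $R_{C'}=\max_{j\in C'}|\tau^Hx_j|$. By (8), $\sum_{C'\ne C}R_{C'}\le8\cdot2^{-t}$.

Since $\rho_{C',t'}\preceq I$ and $\rho_{C',t'}\preceq\Sigma_{C',t'}$,
$$\tau^H\rho_{C',t'}\tau\le(\tau^H\Sigma_{C',t'}\tau)^{1/2}\le\sqrt J\,2^{t'+2}R_{C'}.$$
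Summing over $t'\le t$ and $C'\ne C$ gives at most $64\sqrt J$. Now sum over all $kJ$ directions, use $\rho_{C,t}\preceq\Sigma_{C,t}$, and double to include $t'>t$. We obtain
$$\sum_{C\ne C'}\operatorname{tr}(\rho_C\rho_{C'})\le128\,kJ^{3/2}.$$

Finally, choose the adjacent pairs independently and uniformly. Let $\bar\rho_l$ be the mean of $\rho_C$ in copy $l$. By Lemma 1, the left side has expectation at least
$$2\Big\|\sum_l\bar\rho_l\Big\|_F^2-2^{1-q}kJ^2\ \ge\ \frac{k^2J^2}{2\cdot128^2\,n}-2^{1-q}kJ^2.$$
Since $J\asymp q2^q$, this forces $n=\Omega(k\sqrt J)$. $\square$

### 4.2. A limit valid for every prior

For a set $B$ of indices let $r(B)=\max_{S\in\mathcal F}|S\cap B|$, and define
$$\kappa(\mathcal F)=\min\sum_Br(B)^2,$$
where the minimum is over partitions of $\{1,\dots,p\}$ into blocks $B$.

**Theorem 5.** *Suppose that SObT succeeds on a prior $\mathcal F$ with $n$ measurements, or that ObMP does so and (D) holds. Then*
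$$\kappa(\mathcal F)=O(n\log(2n)\log p).$$
*Conversely, OST and OMP succeed on $\mathcal F$ with a matrix that satisfies (D) and has $O(\kappa(\mathcal F)\log p)$ rows.*

*Proof:* Success on singletons gives $|g_{jl}|<|g_{ll}|$ for $j\ne l$. Put $\tilde g_{jl}=g_{jl}/g_{ll}$. We claim that
$$\sum_{l\in S}|\tilde g_{jl}|\le7\qquad\text{for all }j\text{ and all }S\in\mathcal F.\tag{10}$$
For ObMP this follows from (D) and (1), by taking $|\beta_l|=1/|g_{ll}|$ with phases aligned for row $j$.

For SObT, draw an arc $l\to i$ between distinct indices when $\{i,l\}\in\mathcal F$ and $|g_{il}|\ge|g_{ii}|$. Suppose $l$ has arcs to distinct $i,j$, with $|g_{il}|\le|g_{jl}|$. On the support $\{i,l\}$, suitable phases give
$$|f_i|=|g_{il}|-|g_{ii}|<|g_{jl}|-|g_{ji}|\le|f_j|,$$
contradicting success. So all out-degrees are at most one, and the graph is 3-colorable.

If $S\in\mathcal F$ is monochromatic, the polygon inequality gives $|f_i|<2|g_{ii}|$ for every $i\in S$. Aligning the phases for a row $j\notin S$ then yields $\sum_{l\in S}|\tilde g_{jl}|<2$. In general, split $S\setminus\{j\}$ by color to obtain (10).

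Let $U$ be any nonempty set of indices. The submatrix $[\tilde g_{jl}]_{j,l\in U}$ has trace $|U|$ and rank at most $n$. As in the generalized Welch bound of [1], its squared Frobenius norm is at least $|U|^2/n$. So some row $j$ has $\sum_{l\in U}|\tilde g_{jl}|^2\ge|U|/n$.

Let $L=\lceil\frac12\log_2(2n)\rceil$. Entries of modulus at most $2^{-L}$ contribute at most $|U|/(2n)$. Hence for some $1\le t\le L$, the block
$$B=\{l\in U:2^{-t}<|\tilde g_{jl}|\le2^{1-t}\}$$
satisfies $4^{1-t}|B|\ge|U|/(2nL)$. By (10), $r(B)\le7\cdot2^t$, and so
$$r(B)^2\le392\,nL\,|B|/|U|.$$
Start with all the indices and remove such blocks until none remain. The ratios $|B|/|U|$ sum to at most $1+\log p$, which proves the bound on $\kappa$.

For the converse, place the blocks of an optimal partition in orthogonal subspaces. Within $B$ use coherence below $1/(2r(B))$, which takes $O(r(B)^2\log p)$ rows. Every off-diagonal absolute row sum over a support is then below $1/2$. Thus an entry of largest modulus in $\beta$ has $|f_i|>\|\beta\|_\infty/2$, while $|f_j|<\|\beta\|_\infty/2$ off the support. This proves success of OST and of each step of OMP. $\square$

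**Discussions:** We may assume $n\le p$, so the oblique gain in these settings is $O(\log^3p)$. Up to logarithms, all that the algorithms can use from a prior is a bound on the number of active indices in each block of a partition. This is the model known as sparsity in levels [9].

## 5. CONCLUSIONS

We showed that an oblique operator can use prior knowledge that no matched filter can use. For pursuit, the largest possible gap is exponential, and it is attained by negating two rows of the sensing matrix. Weighted least-squares operators cannot attain it on our prior. The results are asymptotic, with large constants, and the saving requires high SNR. Our separating priors correlate the active indices, so they do not settle the size of the gain under the index probabilities used in [1]. Other remaining questions are whether (D) can be removed from Theorems 4 and 5, and which power of $\log p$ is the largest possible gain for thresholding.

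## 6. REFERENCES

[1] Y. Chi and R. Calderbank, "Knowledge-enhanced matching pursuit," in *Proc. IEEE ICASSP*, 2013.

[2] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Processing*, vol. 56, no. 5, 2008.

[3] K. Lee, Y. Bresler, and M. Junge, "Oblique pursuits for compressed sensing," arXiv:1207.2681, 2012.

[4] S. Ruetz and K. Schnass, "Submatrices with non-uniformly selected random supports and insights into sparse approximation," arXiv:2012.02082, 2020.

[5] N. Garg, J. Kleinberg, and K. Peng, "How many features can a language model store under the linear representation hypothesis?" arXiv:2602.11246, 2026.

[6] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inform. Theory*, vol. 25, no. 2, 1979.

[7] J. Briët, H. Buhrman, D. Leung, T. Piovesan, and F. Speelman, "Round elimination in exact communication complexity," in *Proc. TQC*, 2015.

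[8] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, 2004.

[9] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," *Forum of Mathematics, Sigma*, vol. 5, 2017.
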